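# Which Loser Moves First? The Limits of Convergence in Utility-Target Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoy, Jain and Wilkens showed that four axioms of bidder behavior drive a repeated utility-target auction to its egalitarian equilibrium. The last axiom lets the loser with the highest utility-target raise her bid first, and they asked what happens when it is modified. We keep the other three axioms and let impatience be any continuous function, common to all bidders, of a loser's target and her current utility. Among such functions that are strictly increasing in the target, bids converge in every auction if and only if the function ignores current utility. That leaves only the original axiom.

Every other such function, including the rule that the loser with the most to gain moves first, fails on an auction with six bidders. There *every* run oscillates forever, with an amplitude independent of the bid increment. This holds for all small rational increments, all rational starting bids, and all orders in which each winner keeps trying lower bids. In a larger auction, if winners take turns, some bidder eventually overpays by a constant at every moment. The examples use general outcome spaces; standard position auctions are immune. On the positive side, bidder-specific continuous increasing functions of the target alone always converge, and they can select any bidder-optimal core point.

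## 1 Introduction

Overture's first-price auction for search advertising is remembered for its sawtooth: bids climbed, collapsed and climbed again. Edelman and Ostrovsky [8] traced the pattern to the absence of a pure-strategy equilibrium. Hoy, Jain and Wilkens [10] proposed a remedy, the *utility-target auction*, in which a bidder reports her valuation and competes through one number, the utility she requests. This auction always has a pure equilibrium. They also showed that bidders find one if they obey four axioms:

- (A1) Losers raise their bids.
- (A2) Losers move before winners.
- (A3) Winners keep trying lower bids.
- (A4) Among losers, the one with the highest utility-target moves first.

The first three axioms bring bids to the boundary of the cooperatively envy-free set. With the fourth, bids converge to the egalitarian equilibrium. The first open question of [10] asks how this picture responds to small changes in the axioms, and whether other delays lead to other equilibria.

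One might expect that A4 merely selects the limit. We show that changing it slightly can leave no limit at all.

**Impatience.** In [10], A4 is described informally as giving priority to the bidder with "the most to gain". The description is exact when losers receive nothing. In general, a loser with target $\pi$ still derives some utility $u<\pi$ from the current outcome. Her ad may appear in a smaller format, or a partner's ad may mention her product. What she stands to gain is then $\pi-u$. We call the rule that ranks losers by $\pi-u$ the *gain rule*. More generally, we rank them by any continuous function $f(\pi,u)$.

**The Return of the Sawtooth.** If $f$ depends on $u$ at all, we construct a six-bidder auction in which bids oscillate forever (Theorem 3.1). This covers $f=\pi-\alpha u$ for every $\alpha\neq0$, however small. Under the gain rule, some bid swings by at least $1/14$ of the largest value.

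The theorem does not rely on a bad starting point or a bad order of moves. Provided that amounts are rational, the increment is small and every bidder keeps getting turns, it covers all starts and all orders. Even a planner who knows the valuations, picks the initial bids and decides which winner moves next cannot keep the bids near any point.

Oscillating bids might still stay close to the *set* of equilibria. A second example rules this out when winners take regular turns (Theorem 3.2). From some time on, there is always a bidder who pays a constant amount for value she could have for free.

**Selecting an Equilibrium.** Delays can safely depend on a bidder's identity. Any continuous, strictly increasing functions $g_i(\pi_i)$ give convergence, and every bidder-optimal core point is the limit for some choice of them (Theorem 3.3). So the convergence theorem of [10] extends to bidder-specific impatience, but to no common rule that takes current utility into account.

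**Related Work.** The equilibria of the utility-target auction go back to the menu auctions of Bernheim and Whinston [4]; see also Milgrom [13]. Hartline et al. [9] compute bidder-optimal core points by a centralized algorithm. The closest study of dynamics since [10] is by Lahaie, Schaeffer and Zhou [12]. They simulate target adjustment under numerical feedback, and they observe a cycle in a three-bidder example when the feedback is based on VCG payments. Their bidders jump by the reported amounts, whereas ours take arbitrarily small steps and obey A1–A3. Cycles and chaos are also known for autobidders with return-on-spend constraints [14, 1], a different model of behavior.

Our examples resemble public goods games on networks. We borrow the quadratic potential of Bramoullé, Kranton and D'Amours [7], and the insight of Bramoullé and Kranton [6] that stable contributions are concentrated on independent sets. Bayer, Kozics and Szőke [3] show that best responses on a directed odd cycle fail to converge from 0/1 starting points. Jaggard et al. [11] give general conditions under which *some* asynchronous schedule oscillates. Our difficulty is to exclude every start and every schedule at once, including those that try to balance at an equilibrium in tiny steps. The proof of Theorem 3.3 adapts the bottleneck characterization of max-min fairness [5], which also underlies the witness outcomes of [10].

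## 2 Definitions and Preliminaries

### 2.1 Utility-Target Auctions

There are finitely many bidders and outcomes. Bidder $i$ has a value $v_i(o)\ge0$ for outcome $o$, and $\bar v_i=\max_o v_i(o)$. As in [10], she reports $v_i$ truthfully and chooses a *target* $\pi_i\in[0,\bar v_i]$. Her bid for $o$ is $(v_i(o)-\pi_i)^+$, where $x^+=\max(x,0)$. The auctioneer picks an outcome maximizing
$$B(o)=\sum_i (v_i(o)-\pi_i)^+,$$
and everyone pays her bid for that outcome. Our results hold for every tie-breaking rule.

If $o$ is chosen, bidder $i$ is a *winner* when $v_i(o)\ge\pi_i$. Otherwise she is a *loser*, and her utility is $v_i(o)$. A state with no losers is *calm*. A target vector is an *equilibrium* if, with ties at that vector suitably broken, nobody gains by changing her bid.

Write $x(S)=\sum_{i\in S}x_i$. The *core* is
$$K=\{\pi\ge0:\ \pi(S)\le\gamma(S)\text{ for all }S\},\qquad \gamma(S)=\max_o\sum_i v_i(o)-\max_o\sum_{i\notin S}v_i(o).$$
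Its coordinatewise maximal points are called *bidder-optimal*, and each of them is an equilibrium [4, 13]. The *egalitarian equilibrium* is the point of $K$ that maximizes the smallest target, then the second smallest, and so on.

**Lemma 2.1.** *Calm states lie in $K$. In every state, the set $L$ of losers satisfies $\pi(L)\ge\gamma(L)$.*

*Proof.* Let $\hat o$ be the chosen outcome. For every set $S$ and outcome $o$,
$$\sum_{i\notin L}(v_i(\hat o)-\pi_i)=B(\hat o)\ge B(o)\ge\sum_{i\notin S}(v_i(o)-\pi_i).$$
Hence $\pi(L)-\gamma(L)\ge\pi(S)-\gamma(S)$. The two claims are the cases $L=\emptyset$ and $S=\emptyset$. ∎

### 2.2 Impatience Rules

An *impatience rule* gives each bidder a continuous function $f_i(\pi,u)$, defined for $0\le u<\pi$.

**Definition 1.** A *run* with increment $\epsilon>0$ is an infinite sequence of states with the following properties.

- If there are losers and the outcome is $o$, a loser maximizing $f_i(\pi_i,v_i(o))$ *raises* her bid: her target becomes $(\pi_i-\epsilon)^+$.
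- If the state is calm, some bidder *experiments* with a lower bid: her target becomes $\min(\pi_i+\epsilon,\bar v_i)$.
- Every bidder experiments infinitely often.

These are axioms A1–A3, with A4 replaced by the impatience rule. A4 itself is the rule $f_i=\pi$. The last property is A3 as the convergence proof of [10] uses it. Its formal wording there also excuses a winner who is briefly made a loser, and we do not allow a bidder to be excused forever.

A bidder with target zero is a winner, so every sequence of raises ends in a calm state. A *round* consists of one experiment and the raises that follow it.

A run is *rational* if $\epsilon$ and the initial targets are rational. We use this assumption only to exclude exact ties. A run is *$k$-regular* if its rounds can be cut into consecutive *sweeps*, in each of which every bidder experiments at least once and at most $k$ times. Taking turns in a fixed order is 1-regular, and so is drawing a new order for each sweep.

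An auction *converges* to a set $X$ if, for every $\delta>0$ and all sufficiently small $\epsilon$, every run eventually stays within $\delta$ of $X$ in the maximum norm.

## 3 Results

A rule is *common* if all bidders have the same function $f$. A common rule is *sensitive* if $f(\pi,u)\ne f(\pi,u')$ for some $\pi,u,u'$. The gain rule is sensitive. In the next two theorems, $V$ denotes the largest value in the auction.

**Theorem 3.1.** *For every sensitive rule there are an auction with six bidders and eleven outcomes, and constants $\delta,\epsilon_0>0$, such that every rational run with $\epsilon\le\epsilon_0$ has these properties:*

1. *Some bidder has $\limsup\pi_i-\liminf\pi_i\ge\delta$.*
2. *Revenue eventually stays above $1.17$ times that of the egalitarian equilibrium.*

*For the gain rule one can take $\delta=V/14$.*

**Theorem 3.2.** *For every sensitive rule and integer $k\ge1$ there are an auction with $O(k^3)$ bidders, and constants $\delta,\epsilon_0>0$, with the following property. In every rational $k$-regular run with $\epsilon\le\epsilon_0$, at all but finitely many steps, some bidder would gain at least $\delta$ by bidding nothing, and no equilibrium lies within distance $\delta$. For the gain rule, she would gain at least $V/6$.*

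These runs satisfy A1–A3. Hence convergence to the boundary of the envy-free set [10, Corollary 6.3] cannot be strengthened to convergence to the set of equilibria.

**Theorem 3.3.** *Let $f_i(\pi,u)=g_i(\pi)$, where each $g_i$ is continuous and strictly increasing on $[0,\infty)$. Then every auction converges to a single bidder-optimal core point. Any given bidder-optimal core point $\bar\pi$ is the limit for $g_i(\pi)=\pi-\bar\pi_i$.*

**Corollary 3.4.** *For a common rule $f$ that is strictly increasing in $\pi$, the following are equivalent:*

1. *Every auction converges to a single point.*
2. *Every auction converges to its set of equilibria.*
3. *The function $f$ does not depend on $u$, so it ranks losers exactly as A4 does.*

*Proof.* Under (3), Theorem 3.3 with $g_i(\pi)=\pi$ gives (1) and (2). If (3) fails, Theorem 3.1 refutes (1) and Theorem 3.2 refutes (2). ∎

Section 4 reduces the negative results to the design of a covering system. Sections 5 and 6 prove Theorems 3.1 and 3.2. The proof of Theorem 3.3 is in Appendix A.

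## 4 Covering Systems

When several bidders must jointly outbid a rival, the impatience rule decides who makes up a shortfall. Under A4, one ranking of the bidders settles this against every competing outcome. Under a sensitive rule, we can assign the responsibility separately for each outcome.

**Definition 2.** A *covering system* has bidders $1,\dots,n$ with bids $p_i\ge0$, and finitely many constraints. Constraint $c$ has a set $S_c$ of bidders, a weight $w_c>0$ and an *owner* in $S_c$. Its *deficit* is $w_c-p(S_c)$. All weights, and all differences between the weights of distinct constraints, are irrational.

A *covering run* has a rational increment $\epsilon$ and starts from rational bids at which all deficits are negative. It proceeds as follows.

- If some deficit is positive, the constraint with the largest deficit *fires*: its owner raises her bid by $\epsilon$.
- Otherwise the state is calm, and some bidder experiments by moving to $(p_i-\epsilon)^+$.
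- Every bidder experiments infinitely often.

Bids remain rational, so the deficits are always nonzero and pairwise distinct.

**Lemma 4.1.** *Fix a sensitive rule and a covering system whose weights are at most an integer $h$. In a suitable rational unit of money, there is an auction with bidders $0,1,\dots,n$, an outcome $o^*$, and one outcome per constraint, that simulates the system in this sense. Take any rational run with $\epsilon\le h$, start at its first calm state, and delete the moves of bidder $0$. Then the bids $p_i=V-\pi_i$ for $o^*$ form a covering run. For the gain rule, the largest value $V$ can be $3h$.*

*Proof.* Choose $V,u,u'$ with $f(V,u)>f(V,u')$. By continuity we may take $V$ rational, and we may choose a rational $\eta\in(0,V/2]$ with $\eta<V-\max(u,u')$ and
$$f(\pi,u)>f(\pi',u')\qquad\text{for all }\pi,\pi'\in[V-\eta,V].\tag{1}$$
Measure money in units of $\eta/h$, so that $\eta$ becomes $h$. For the gain rule, $V=3h$, $u=0$ and $u'=3h/2$ meet all the requirements.

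Let $o_c$ be the outcome for constraint $c$. Bidder $0$, the *rival*, values $o^*$ at $0$ and $o_c$ at $w_c$. A bidder $i\ge1$ values $o^*$ at $V$, and
$$v_i(o_c)=\begin{cases}u&\text{if $i$ owns $c$},\\ u'&\text{if $i$ is another member of $S_c$},\\ V&\text{if $i\notin S_c$.}\end{cases}$$
Then
$$B(o_c)-B(o^*)=(w_c-\pi_0)^+-\sum_{i\in S_c}\min\bigl(p_i,\;V-v_i(o_c)\bigr),\tag{2}$$
and $V-v_i(o_c)>h\ge w_c$ for all $i\in S_c$.

If $o_c$ is chosen, (2) is nonnegative, so every member of $S_c$ has $p_i\le h$. Her target is therefore in $[V-h,V]$, and she is a loser. The other bidders $i\geq1$ are winners. It follows that calm states have outcome $o^*$, and hence $\pi_0=0$.

While $\pi_0=0$, the rival is a winner. Moreover, (2) equals the deficit of $c$ if $p_i\le h$ throughout $S_c$, and otherwise both quantities are negative. So $o^*$ is chosen, and the state is calm, when all deficits are negative. If some deficit is positive, the outcome with the largest deficit is chosen, and by (1) its owner raises. Her target is at least $V-h\ge\epsilon$, so she takes a full step.

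Finally, an experiment by the rival leaves $o^*$ as the outcome. She is the only loser and returns to target zero at once. ∎

From now on, $\epsilon\le1/4$ in the chosen unit.

**Observation 4.2.** *In a covering run:*

*(a) All deficits stay below $\epsilon$, and nobody raises twice in one round.*

*(b) If a bidder raises only from bids below some $M>0$, her bid eventually stays at most $M+\epsilon$.*

*(c) Eventually, every experiment from a positive bid lowers that bid by exactly $\epsilon$. Only finitely many bid vectors occur.*

*Proof.* (a) Deficits are negative when a round begins. The experiment adds at most $\epsilon$ to each, and raises only reduce them. Once a bidder has raised, all her constraints are satisfied for the rest of the round.

(b) A bid of at least $M$ never rises, and it falls at each of the bidder's experiments.

(c) After one shortened step, a bid remains a multiple of $\epsilon$. Each bid is bounded, and modulo $\epsilon$ it equals either zero or its initial value. ∎

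We cut a covering run into *days*: consecutive blocks of rounds in which every bidder experiments at least $1/\epsilon$ times. Every covering run can be cut in this way. If a bidder does not raise during a day, her bid falls by at least $1$ or ends at zero.

## 5 An Auction in Which Every Run Oscillates

### 5.1 The Pentagon

Fix an integer $W\ge1000$. Five bidders sit on a circle, with indices taken modulo 5. Bidder $j$ owns two constraints:

- the *triple* $T_j=\{j-1,j,j+1\}$, with weight $a_j\in(W,W+1)$;
- the *quadruple* $Q_j=\{j-1,j,j+1,j+2\}$, with weight in $(W+2,W+3)$.

For instance, use the weights $W+j\sqrt2/10$ and $W+2+j\sqrt3/10$ for $j=1,\dots,5$. Write
$$s_j=p(T_j),\qquad d_j=a_j-s_j,\qquad R=\sum_jp_j=\frac13\sum_js_j.$$

There is an obvious candidate for a limit: the point where all five triples are tight and everyone bids about $W/3$. The idea of the proof is that the triples drive bids away from it, toward states in which two non-adjacent bidders pay everything. The quadruples then keep those states from being calm.

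By Observation 4.2, eventually all bids are at most $W+4$ and no experiment from a positive bid is shortened. We call rounds and days after this time *late*. We will also use the following consequence of Observation 4.2(a) and $\epsilon\le 1/4$:
$$\text{a constraint that fires has total bid at most $W+4$ at the end of that round.}\tag{3}$$
In particular, $s_j\le W+4$ at the end of any round in which $j$ raises.

### 5.2 Non-Convergence Proofs

We first show that no bidder can stay out of the bidding.

**Lemma 5.1.** *Every bidder raises during any $5(W+4)$ consecutive late days.*

*Proof.* We claim that $j+2$ cannot raise while $p_j=0$. Her triple $T_{j+2}$ then has the same total bid as $Q_{j+1}=T_{j+2}\cup\{j\}$ and a smaller weight, so its deficit is not the largest. Her quadruple $Q_{j+2}$ contains everyone except $j$. By Observation 4.2(a) its total bid is $R>\frac53(W-1)>W+3$, so its deficit is negative.

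Suppose $j$ does not raise during the given days. After $W+4$ of them her bid is zero, and it remains zero. Then $j+2$ cannot raise, so her bid is zero after $W+4$ more days. The same argument applies in turn to $j+4$, $j+1$ and $j+3$. The last day thus ends with all bids zero, although it must end in a calm state. ∎

The triples are symmetric, in that $i\in T_j$ exactly when $j\in T_i$. They therefore admit a potential, which is that of [7] with a correction for the increment:
$$E(p)=\frac12\sum_jp_js_j-\sum_j\Bigl(a_j+\frac\epsilon2\Bigr)p_j.$$
Writing $e_j$ for the $j$th unit vector and expanding gives
$$E(p+\epsilon e_j)-E(p)=-\epsilon\,d_j(p).\tag{4}$$
An experiment can increase $E$. The next lemma shows that a firing triple always takes this increase back, because the auctioneer picks the *largest* deficit.

**Lemma 5.2.** *Consider a late round in which no quadruple fires. Let it start at $p$, with an experiment by a bidder $i$ who has $p_i>0$. Either the round strictly decreases $E$, or it ends at $p$ and*
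$$s_i(p)<a_i+\epsilon,\qquad d_i(p)>d_{i-1}(p),\qquad d_i(p)>d_{i+1}(p).$$

*Proof.* Let $p'=p-\epsilon e_i$. By (4), the experiment changes $E$ by $\epsilon d_i(p')$. If nothing fires, this is negative.

Otherwise, let $T_j$ fire first. The first two moves change $E$ by $\epsilon(d_i(p')-d_j(p'))$. If $j\ne i$, this is negative, since $T_j$ has the strictly largest deficit. By (4), any later firings decrease $E$ further.

If $j=i$, the bids are back at $p$ and the round is over. In this case $d_i(p')$ is positive and exceeds $d_{i-1}(p')$ and $d_{i+1}(p')$. Each of these three deficits is exactly $\epsilon$ larger at $p'$ than at $p$, which gives the stated inequalities. ∎

**Lemma 5.3.** *Quadruples fire infinitely often.*

*Proof.* Suppose not. An experiment from a zero bid changes nothing, and only finitely many bid vectors occur. By Lemma 5.2, all rounds from some time on therefore begin and end at the same calm vector $p$.

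Everyone keeps experimenting, so the inequalities of Lemma 5.2 hold for every $i$ with $p_i>0$. Two adjacent bidders cannot both satisfy them. Hence at most two bids are positive, and each positive bid has $p_i=s_i<W+2$. Every set of four bidders is a quadruple, so some quadruple contains at most one positive bid. Its deficit is positive, a contradiction. ∎

A quadruple can increase the potential, but it fires only where the potential is already very low.

**Lemma 5.4.** *Eventually, every calm state has $R\ge2W-42$.*

*Proof.* Consider the end of a late round in which a quadruple fires. Rotate the labels so that it is $Q=\{1,2,3,4\}$. By calmness and (3), we have $W+2\le p(Q)\le W+4$, and $s_j\ge W$ for all $j$. Thus
$$p_1=p(Q)-s_3\le4,\qquad p_4=p(Q)-s_2\le4,\qquad p_5=s_5-p_1-p_4\ge W-8.$$
Since also $p_5\le W+4$, we get $2W-6\le R\le2W+8$.

The sums $s_2,s_3,s_5$ are at most $W+12$, while $s_1,s_4\le R\le(W+12)+W$. Therefore $\sum_jp_js_j\le(W+12)R+8W$, and
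$$E\le4W-\tfrac12(W-12)R\le4W-(W-12)(W-3)\le-W^2+19W.$$

Such a round occurs by Lemma 5.3. Every later round either contains a quadruple firing or, by Lemma 5.2, does not increase $E$. So the bound holds at all later calm states.

At any calm state $s_j>a_j$ for all $j$, which gives
$$E\ge-\frac12\sum_j(a_j+\epsilon)p_j\ge-\frac12(W+2)R.$$
Combining the two bounds yields $R\ge2(W^2-19W)/(W+2)\ge2W-42$. ∎

*Proof of Theorem 3.1.* Apply Lemma 4.1 to the pentagon with $W=1000$ and $h=1003$.

A quadruple splits into two pairs of adjacent bidders. By Lemma 5.3 and (3), some fixed adjacent pair has total bid at most $W/2+2$ infinitely often. This pair is the complement of a triple $T_j$. By Lemma 5.1, bidder $j$ raises in infinitely many rounds. At the end of all but finitely many of them, Lemma 5.4 and (3) show that the pair bids $R-s_j\ge W-46$.

One of the two bids therefore oscillates by at least $W/4-24=226$. For the gain rule $V=3009$, and $226>V/14$.

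Revenue is always at least $B(o^*)=R$, and $R$ falls by at most $\epsilon$ within a round. So revenue eventually stays above $1957$. On the other hand, the state with $\pi_0=0$ and all $p_j=(W+1)/3$ is calm, so it lies in $K$. The outcome $o^*$ maximizes total value, so $\gamma(\{0\})=0$ and every point of $K$ has $\pi_0=0$. Hence no bid exceeds $(W+1)/3$ in the egalitarian equilibrium, whose revenue is thus below $1669$. Finally, $1957/1669>1.17$. ∎

## 6 An Auction in Which Someone Always Overpays

We now use the pentagon to drive other bidders. It will repeatedly force five of them to bid a great deal. They can retreat only one step per experiment, so their bids stay high while they are not needed. We have not optimized the constants.

Let $m=2k$, $W=2000m^2$ and $G=12mW$. For each pentagon bidder $j$, add the following bidders, each of whom owns one new constraint. The weights are chosen to meet the irrationality conditions of Definition 2.

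| New bidder | Set of her constraint | Weight lies in |
|---|---|---|
| a *sensor* $x_j$ | $T_j\cup\{x_j\}$ | $(W+10m,\ W+10m+1)$ |
| each of $G$ *relays* $r$ | $\{x_j,r\}$ | $(1,\ 2)$ |
| a *payer* $y_j$ | $y_j$ and the $G$ relays | $(G-2,\ G-1)$ |

The pentagon's constraints involve no new bidder, and pentagon bidders own no new constraint. The moves of those five bidders therefore form a covering run of the pentagon, and Section 5 applies to them.

In a $k$-regular run, let a day consist of $\lceil1/\epsilon\rceil$ sweeps. Each bidder then experiments at most $m/\epsilon$ times per day, which gives two speed limits:

- Each bid falls by a total of at most $m$ per day.
- Each $s_j$ rises by a total of at most $15m$ per day. Indeed, it rises only in rounds opened by one of the five pentagon bidders, and by at most $3\epsilon$ in each.

By Observation 4.2(a) and (b), sensors eventually bid at most $10m+2$ and relays at most $3$. We consider only days after this time.

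**Lemma 6.1.** *Eventually, every payer bids at least $G/2$ at every step.*

*Proof.* Consider the end of a round in which $j$ raises. By calmness and (3), the sensor $x_j$ bids at least $10m-4\ge8m$. For the rest of that day and three more days, she bids at least $4m>2$. During this time none of her relays raises, so all their bids fall to zero. At the end of the third day, calmness forces $y_j$ to bid more than $G-2$.

For a step in day $t$, apply Lemma 5.1 to the $5(W+4)$ days ending with day $t-4$. It shows that $y_j$ bid more than $G-2$ at most $5(W+4)$ days earlier. Her bid is still at least
$$G-2-5m(W+4)\ge G-6mW=G/2.\qquad∎$$

**Lemma 6.2.** *Eventually, at every step there is a $j$ whose relays bid more than $G-1$ in total.*

*Proof.* Consider the calm state that opens the current round. By Lemma 5.4, some $j$ has $s_j\ge3R/5\ge1.1W$ there. Throughout the earlier part of the current day and the $10m+2$ days before it,
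$$s_j\ge1.1W-15m(10m+3)=W+50m^2-45m\ge W+10m+1.$$
So the sensor $x_j$ did not raise during this time, and her bid has fallen to zero. By calmness, each of her $G$ relays bids more than $1$. Their total falls by at most $\epsilon$ during the round. ∎

*Proof of Theorem 3.2.* Apply Lemma 4.1 with $h=G$. The auction has $5G+16=O(k^3)$ bidders. Moves of the rival leave the other bids unchanged, so both lemmas hold at all but finitely many steps of the auction.

At such a step, take $j$ from Lemma 6.2, and let $c$ be the constraint of $y_j$. By (2), the outcome $o_c$ is never chosen when the deficit of $c$ is negative. This deficit is negative now, and it would remain so if $y_j$ bid nothing. She belongs to no other constraint, so she values every other outcome at $V$. By Lemma 6.1, bidding nothing therefore saves her at least $G/2$ and costs her no value. For the gain rule, $G/2=V/6$.

Now change each target by at most $1/4$. Her bid is still positive, and the deficit of $c$ is at most $-G/2+(G+1)/4<0$. She can still gain by bidding slightly less, so no equilibrium lies within distance $1/4$. ∎

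## 7 Conclusion and Open Questions

A pure equilibrium is not enough to remove the sawtooth from a first-price auction. Under the gain rule, bidders can satisfy A1–A3, move in arbitrarily small steps and still oscillate forever. The guarantees that [10] derives from those three axioms remain in force, but its stability guarantee depends on the exact form of A4.

The examples use two features of the general model. Different losers retain different utilities, and the core has no greatest point. Without the second feature, every rule converges (Remark A.2). Several questions remain.

1. *Can one bidder cause the failure?* Our bidders share a rule. Is there an auction in which every rational run oscillates although all but one of them obey A4?
2. *Can the auctioneer restore convergence?* A rule such as $\pi-\alpha u$ is beyond the auctioneer's control. Could a different bidding language, or feedback that hides some losses, make it safe?
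3. *What happens with random delays?* A loser's impatience might set only the rate at which she moves. For which rates do the oscillations persist?

## Appendix A: Convergence When Impatience Ignores Current Utility

Fix an auction and functions $g_i$ as in Theorem 3.3. Call a nonempty compact set $\Omega\subseteq K$ *pinned* if, for each bidder $i$, there are $x\in\Omega$ and a set $S\ni i$ with
$$x_i=\min_{\pi\in\Omega}\pi_i,\qquad x(S)=\gamma(S),\qquad g_j(x_j)\le g_i(x_i)\ \text{ for all }j\in S.\tag{5}$$

**Lemma A.1.** *There is at most one pinned set, and it consists of a single point.*

*Proof.* Let $\Omega$ be pinned, and let $\mu_j=\min_{\pi\in\Omega}\pi_j$. Suppose some coordinate is not constant on $\Omega$. Among such coordinates choose $i$ to minimize $g_i(\mu_i)$, and take $x$ and $S$ from (5).

Every $j\in S$ has $x_j=\mu_j$. This is clear if coordinate $j$ is constant, and otherwise it follows from $g_j(x_j)\le g_i(\mu_i)\le g_j(\mu_j)$. Hence $\mu(S)=\gamma(S)$. Every $\pi\in\Omega$ satisfies $\pi\ge\mu$ and $\pi(S)\le\gamma(S)$, so $\pi_i=\mu_i$. This contradicts the choice of $i$.

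Uniqueness follows because the union of two pinned sets is pinned. ∎

*Proof of Theorem 3.3.* Take any sequence of runs with increments $\epsilon_t\to0$. Let $\Omega_t$ be the set of target vectors that run $t$ visits infinitely often. A run visits only finitely many vectors, since modulo $\epsilon_t$ each target equals $0$, $\bar v_i$ or its initial value. So run $t$ eventually stays in $\Omega_t$.

Pass to a subsequence along which $\Omega_t$ converges in the Hausdorff metric to a nonempty compact set $\Omega$. Each round starts in $K$ by Lemma 2.1 and contains one experiment. All vectors in $\Omega_t$ therefore satisfy $\pi(S)\le\gamma(S)+\epsilon_t$ for every $S$, and so $\Omega\subseteq K$.

To see that $\Omega$ is pinned, fix $i$ and consider run $t$.

- *Bidder $i$ raises infinitely often.* Then she infinitely often reaches her minimum target over $\Omega_t$ by a raise. Let $x\in\Omega_t$ be the vector just before such a raise, and let $S$ be the set of losers at that moment. By Lemma 2.1, $x(S)\ge\gamma(S)$.
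- *Bidder $i$ raises finitely often.* Then her target ends at $\bar v_i\ge\gamma(\{i\})$. Take any $x\in\Omega_t$ and $S=\{i\}$.

In both cases $x_i\le\min_{\pi\in\Omega_t}\pi_i+\epsilon_t$, $x(S)\ge\gamma(S)$, and $g_j(x_j)\le g_i(x_i)$ for all $j\in S$. Along a further subsequence, $S$ is fixed and $x$ converges. The limit satisfies (5).

By Lemma A.1, $\Omega=\{\pi^g\}$ for a point $\pi^g$ that does not depend on the runs chosen. Every sequence of runs with increments tending to zero has such a subsequence, so the auction converges to $\pi^g$.

A point $\pi\in K$ is bidder-optimal exactly when every bidder belongs to a set $S$ with $\pi(S)=\gamma(S)$. Thus $\pi^g$ is bidder-optimal. Conversely, if $\bar\pi$ is bidder-optimal and $g_i(\pi)=\pi-\bar\pi_i$, then $\{\bar\pi\}$ is pinned, so $\pi^g=\bar\pi$. ∎

**Remark A.2.** The first two conditions in (5) were derived without using the impatience rule. Suppose $K$ has a greatest point $\bar\pi$. Then $x\le\bar\pi$ and $x(S)=\gamma(S)\ge\bar\pi(S)$ force $x_i=\bar\pi_i$, so $\Omega=\{\bar\pi\}$. Such an auction converges under every rule. This includes standard position auctions, where the slots are substitutes and the VCG utilities form the greatest point of the core [2].
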